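# Nested Burst Limiting Shapers attain the EDF schedulable region for concave arrival curves, up to frame-size terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burst Limiting Shaper (BLS) lets a credit counter switch a traffic class between two static priorities. It has been proposed for mixed-criticality AFDX networks as a simple alternative to deadline-driven scheduling. We determine how much schedulability priority switching can provide. We introduce the *nested* BLS, in which a credit is frozen while a higher-ranked shaper transmits at high priority. For any number of classes with concave piecewise affine arrival curves and arbitrary deadlines, we prove that a nested BLS port meets all deadlines at the smallest link speed that any scheduler needs, up to a factor that tends to 1 with the frame size. The port uses no timestamps, and the guarantee of a class does not depend on the behaviour of the others. In general a class may need several shapers. For leaky-bucket classes whose deadlines do not exceed their burst-to-rate ratios, one shaper per class suffices, the parameters are explicit, and the test for the $k$-th class exceeds the necessary condition by $2k-1$ frames. Finally, we show that the shapers must be coupled: on a three-class example, independent BLS need at least 10% more bandwidth than the optimum, however they are tuned and however small the frames are.

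**Table 1: Notations**

| Symbol | Meaning |
|---|---|
| $C$, $\ell$ | Link speed; maximum frame size over all classes |
| $\alpha_k$, $b_k$, $d_k$ | Arrival curve, burst $\alpha_k(0)$ and deadline of class $k$ |
| $n$, $N$ | Number of real-time classes; total number of affine pieces of the $\alpha_k$ |
| $S_k$, $C^*$ | Demand curve of class $k$; necessary link speed |
| $R_k$, $R_k^*$ | Input and output cumulative functions of class $k$ |
| $m_k$, $\theta_j$ | Number of stages of class $k$; share of stage $j$ |
| $w$, $M$, $L_M$ | Bandwidth fraction, allowance and threshold of a credit |
| $\varphi_j$, $X_j$ | Shaping function of stage $j$; output charged to stage $j$ |
| $H_j$, $\tau_j$ | High-priority output of stage $j$; capacity left to stage $j$ |

## 1 Introduction

An avionics network that carries Safety-Critical Traffic (SCT), Rate-Constrained (RC) traffic and Best-Effort (BE) traffic must meet very different deadlines on the same links. It must also protect each class from faults in the others, and its switches must remain simple.

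The classical schedulers each give up one of these goals. Static Priority (SP) is simple, but it wastes capacity and does not protect the low priorities. Rate-based schedulers isolate the classes, but a short deadline requires a large reserved rate. Earliest Deadline First (EDF) is optimal [4, 5], but it computes and compares deadlines at run time.

Finzi, Mifdaoui, Frances and Lochin [1] advocate SP combined with several Burst Limiting Shapers. They derive delay bounds and show on case studies that well-chosen parameters increase the schedulable load. This leaves open how far the approach can go. Can credit-driven priority switching meet every set of deadlines that some scheduler can meet? If so, with which parameters?

Our main contributions are three-fold.

1. **Optimality.** Once the credits are nested, priority switching attains the whole EDF region for concave piecewise affine arrival curves, up to a frame-size term (Theorem 3). For $n$ leaky-bucket classes it needs at most $2n$ credits.
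2. **Explicit tuning.** For leaky buckets with $d_k\le b_k/r_k$, where $r_k$ is the rate, one credit per class suffices and all parameters have closed forms (Theorem 4). This covers AFDX flows whose deadline is at most their Bandwidth Allocation Gap (BAG), as in all the case studies of [1] that tabulate per-class traffic profiles.
3. **Impossibility.** With three real-time classes, no work-conserving port in which the priority of a class depends only on time and on its own transmissions is optimal (Theorem 5). This includes the multi-BLS port of [1].

Section 2 reviews the BLS and related work. Sections 3 and 4 give the framework and the system model. Section 5 contains the timing analysis and Section 6 a numerical illustration. The longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Burst Limiting Shaper

In the BLS described in [1], a shaped class has a high priority, a low priority, and a credit in $[0,L_M]$. The credit rises at rate $I_{send}=C-I_{idle}$ while the class transmits, and otherwise falls at rate $I_{idle}$. The class is demoted when the credit reaches $L_M$, and promoted when it returns to a resume level $L_R$. A non-preemptive SP scheduler serves the non-empty queue with the best current priority.

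The shapers of different classes are independent. In particular, a credit evolves in the same way whether its class is silent or is being kept waiting.

### 2.2 Existing analyses and optimal schedulers

**BLS analyses.** Delay bounds for a given configuration have been obtained with Compositional Performance Analysis [2] and with Network Calculus [1]. Tuning methods are proposed in [3]. These works do not compare the BLS with an optimal scheduler.

**Deadline-driven schedulers.** The schedulable region of EDF and its optimality are due to Liebeherr, Wrege and Ferrari [4] and to Georgiadis, Guérin and Parekh [5]. SCED [6, 8] and the Hierarchical Fair Service Curve scheduler [7] add isolation, by computing deadlines from service curves. SCED accepts more general curves than we do and loses only one frame. Our contribution is to reach the same region for concave arrival curves without any deadline computation.

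**Priority-based schedulers.** Rotating priority queues [4, 9] approximate EDF, with a number of queues that grows with the accuracy. Credit-Controlled Static Priority [11] uses credits that are replenished in real time. The closest work is that of Song, Qiu, Guérin and Sariowan [10], who reshape token-bucket flows in front of an SP scheduler. Reshaping narrows the gap to EDF and closes it for some parameter values, but not in general. To our knowledge, no scheduler based on static priorities and credit counters was known to close it for any number of classes.

**Borrowed ideas.** Measuring time by the service left to a group of classes comes from hierarchical fair queueing [12]. The Credit-Based Shaper freezes its credit while its gate is closed [14]. Lemma 2 adapts the credit balance of [1], and Theorem 2 is a frame-level analogue of the greedy shaper theorem [13].

## 3 Network Calculus framework

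Let $R(t)$ count the bits of the frames that arrive in $[0,t)$, and let $R^*(t)$ count the bits transmitted by time $t$. We write $x^+=\max(x,0)$.

**Definition 1 (Arrival curve).** A flow has arrival curve $\alpha$ if at most $\alpha(t-s)$ bits arrive in any closed interval $[s,t]$.

**Definition 2 (Service curves [13]).** A flow is offered the service curve $\beta$ if, for all $t$,
$$R^*(t)\ge (R\otimes\beta)(t)=\inf_{0\le s\le t}\{R(s)+\beta(t-s)\}.$$
It is offered the strict service curve $\beta$ if $R^*(t)-R^*(s)\ge\beta(t-s)$ whenever $R>R^*$ throughout $(s,t]$.

Given an arrival curve $\alpha$ and a deadline $d>0$, the *demand curve* is
$$S(t)=\begin{cases}0,&t<d,\\ \alpha(t-d),&t\ge d.\end{cases}$$

A FIFO flow with arrival curve $\alpha$ that is offered the service curve $S$ has delay at most $d$. Indeed, take a frame that arrives at time $a$, and put $t=a+d$. Every term $R(s)+S(t-s)$ is at least the amount of traffic that arrives in $[0,a]$.

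## 4 System Model

### 4.1 Network model

**Output port.** A port of speed $C$ has one FIFO queue for each real-time class $1,\dots,n$, and possibly BE queues. Frames have size at most $\ell$ and are not preempted. Finitely many frames arrive in any bounded interval. At time 0 the queues are empty and all counters are zero.

**Stages.** A *nested BLS port* has a fixed list of shapers, called *stages* $1,\dots,m$. Each stage belongs to one class, and class $k$ has $m_k\ge1$ stages. Stage $j$ has a share $\theta_j\ge0$, and the shares of each class sum to 1.

Each stage keeps an *account*. When a frame of its class arrives, the account increases by $\theta_j$ times the frame size. When a frame charged to the stage starts, the account decreases by the frame size. The stage is *pending* if its class has a waiting frame and its account is positive.

The accounts of a class sum to its waiting traffic, so a class with a waiting frame has a pending stage. If $m_k=1$, pending simply means that the queue is non-empty, and no account is needed.

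**Credits.** A stage has finitely many credits, usually one. A credit has parameters $w\in[0,1]$ and $M\ge0$, which define
$$I_{idle}=wC,\qquad I_{send}=(1-w)C,\qquad L_M=M+w\ell .$$
The stage is *high* if each of its credits is at most its threshold $L_M$. Otherwise it is *low*.

**Selection.** Whenever the link is free, the port finds the first stage that is both pending and high. It sends the head frame of that stage's class and charges it to the stage. We call this a *high frame* of the stage.

If there is no such stage, the port sends the head of any non-empty queue, for instance by a second static order. A real-time frame sent in this way is charged to a pending stage of its class. The port is therefore work-conserving and preserves the order of each class.

**Credit evolution.** Each credit of stage $j$ evolves as follows.

| The link is sending | Slope of the credit |
|---|---|
| a high frame of stage $j$ | $+I_{send}$ |
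| a high frame of a stage before $j$ | $0$ (frozen) |
| any other frame, or nothing | $-I_{idle}$, until the credit reaches 0 |

The second row is the essential change from the BLS of Section 2.1. We also simplify the bookkeeping: there is a single threshold, overshoot above it is retained, and frames sent at low priority do not raise the credit.

The *shaping function* of stage $j$ is
$$\varphi_j(y)=\min\Big(y,\ \min_{(w,M)}(M+wy)\Big),\qquad y\ge0,$$
where the inner minimum runs over its credits. It is concave, vanishes at 0, and has slopes in $[0,1]$. In particular it is subadditive.

### 4.2 Traffic model

Class $k$ has a deadline $d_k>0$ at the port and an arrival curve $\alpha_k$. We assume that $\alpha_k$ is continuous, concave, non-decreasing and piecewise affine on $[0,\infty)$, with $b_k=\alpha_k(0)>0$. Its demand curve is $S_k$. BE traffic is unconstrained.

The main example is the leaky bucket $\alpha_k(t)=b_k+r_kt$. An AFDX flow with maximum frame size $MFS$ and jitter $J$ has $r=MFS/BAG$ and $b=r(BAG+J)$. A class therefore satisfies $b_k\ge r_kd_k$ as soon as $d_k\le BAG+J$ for each of its flows. Curves with several pieces arise when the speed of the input links is taken into account.

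## 5 Worst-case Timing Analysis

### 5.1 Schedulability conditions

We first recall the benchmark. Let
$$C^*=\sup_{t>0}\frac1t\sum_{k=1}^n S_k(t).$$

**Theorem 1 (Necessary condition [4, 5]).** *Suppose that the sources may use any frame size up to $\ell$. If some scheduler meets all deadlines for all conforming inputs, then $C\ge C^*$.*

The reason is that each class with $d_k\le t$ can release $S_k(t)$ bits during $[0,t-d_k]$, and all these bits are due by time $t$. For fluid traffic, EDF meets all deadlines at speed $C^*$ [4, 5]. We now show that nested shapers approach the same speed.

### 5.2 Nested BLS node model

Let $H_j(s,t)$ be the number of bits of high frames of stage $j$ sent during $[s,t]$. The capacity left to stage $j$ by the earlier stages is
$$\tau_j(s,t)=C(t-s)-\sum_{i<j}H_i(s,t).$$
Let $X_j(t)$ count all the bits charged to stage $j$ and sent by time $t$. If stage $j$ belongs to class $k$, we call $s$ a *rest time* of the stage if
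$$R_k^*(s)=R_k(s)\qquad\text{or}\qquad X_j(s)\ge\theta_jR_k(s).$$
When $m_k=1$, the two conditions coincide.

**Theorem 2 (Maximum and minimum service of a stage).** *The following statements hold for arbitrary inputs.*

1. *For all $s\le t$, we have $H_j(s,t)\le\varphi_j(\tau_j(s,t))+\ell$.*
2. *For every $t$ there is a rest time $s\le t$ with $H_j(s,t)\ge\varphi_j(\tau_j(s,t))-\ell$.*
3. *Suppose that $j$ is the only stage of its class and has a single credit $(w,M)$. Then $H_j(s,t)\ge w\,\tau_j(s,t)-\ell$ whenever the class is backlogged throughout $(s,t]$.*

The proof is in Appendix A. Because of the freezing rule, stage $j$ acts as a greedy shaper whose clock is $\tau_j$. The same function $\varphi_j$ describes, to within one frame, both what the stage is guaranteed and what it can take from later stages.

### 5.3 Output port multiplexer service curves

If the frame terms are ignored, Theorem 2 suggests the recursion
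$$\beta_1(t)=Ct,\qquad \beta_{j+1}=\beta_j-\varphi_j\circ\beta_j, \tag{1}$$
in which stage $j$ receives $\varphi_j\circ\beta_j$. The next lemma shows that this recursion can serve every feasible family of demands.

**Lemma 1 (Decomposition into stages).** *Let $x>0$ satisfy $x\sum_kS_k(t)\le Ct$ for all $t\ge0$. There are $m\le2N$ stages, with classes $k(j)$, amounts $\lambda_j>0$ and shaping functions $\varphi_j$, such that the curves (1) satisfy*
$$\varphi_j\circ\beta_j\ge\lambda_jS_{k(j)}\quad\text{for all }j,\qquad\sum_{j:\,k(j)=k}\lambda_j=x\quad\text{for all }k.$$
*Each stage has at most $N$ credits, and exactly one if all arrival curves are leaky buckets. The stages can be computed in $O(N^2)$ arithmetic operations.*

The proof is in Appendix B. At the first time where the remaining demand equals the remaining capacity, some class has a demand that grows no faster, in proportion, than that capacity. A concave shaper can serve such a class with no waste from that time on. We serve as much of it as possible and repeat.

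**Theorem 3 (Optimality of the nested BLS).** *Let $b=\min_kb_k$, and assume that*
$$C\ge\Big(1+\frac{6N^2\ell}{b}\Big)\,C^*.$$
*Then there is a nested BLS port that offers the service curve $S_k$ to every class $k$, for arbitrary inputs. Hence every class that respects its own arrival curve meets its deadline, whatever the other classes send.*

*The port has at most $2N$ stages with at most $N$ credits each. For leaky buckets it has at most $2n$ stages with one credit each. Its parameters can be computed in $O(N^2)$ arithmetic operations.*

*Proof.* **Configuration.** Apply Lemma 1 with $x=1+6N^2\ell/b$. For a stage $j$ of class $k$, put
$$e_j=(j+m_k-1)\ell,\qquad \theta'_j=(\lambda_j-e_j/b)^+ .$$
The sum of the $e_j$ over a class is at most $\big(m(m+1)/2+m(m-1)\big)\ell\le6N^2\ell$. So the $\theta'_j$ of each class sum to at least 1. Scale them down to obtain shares $\theta_j\le\theta'_j$ that sum to 1.

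Since $S_k(u)\ge b$ for $u\ge d_k$, every stage of class $k$ with $\theta_j>0$ satisfies
$$\varphi_j(\beta_j(u))\ge\theta_jS_k(u)+e_j\qquad(u\ge d_k). \tag{2}$$

**Capacity of a stage.** Theorem 2(1) gives $\tau_{j+1}\ge\tau_j-\varphi_j(\tau_j)-\ell$. The map $y\mapsto y-\varphi_j(y)$ is non-decreasing and 1-Lipschitz. By induction on $j$,
$$\tau_j(s,t)\ge\beta_j(t-s)-(j-1)\ell .$$
The function $\varphi_j$ is also non-decreasing and 1-Lipschitz. Thus the rest time $s$ of Theorem 2(2) satisfies
$$H_j(s,t)\ge\varphi_j(\beta_j(t-s))-j\ell. \tag{3}$$

**Accounts.** A frame is charged only to a positive account. Hence $X_i\le\theta_iR_k+\ell$ at all times, for every stage $i$ of class $k$. If $R_k^*(s)=R_k(s)$, we sum this inequality over the stages other than $j$ and obtain
$$X_j(s)\ge\theta_jR_k(s)-(m_k-1)\ell. \tag{4}$$
The other kind of rest time satisfies (4) by definition.

**Service of a class.** Fix $t$ and let $\Phi=(R_k\otimes S_k)(t)$. For each stage $j$ of class $k$ with $\theta_j>0$, take the rest time $s$ of (3). There are three cases.

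- If $t-s\ge d_k$, then (2), (3) and (4) give $X_j(t)\ge\theta_j\big(R_k(s)+S_k(t-s)\big)\ge\theta_j\Phi$.
- If $t-s<d_k$ and $X_j(s)\ge\theta_jR_k(s)$, then $X_j(t)\ge\theta_j\Phi$, because $\Phi\le R_k(s)$.
- If $t-s<d_k$ and $R_k^*(s)=R_k(s)$, then $R_k^*(t)\ge R_k(s)\ge\Phi$.

If the third case occurs for some stage, we are done. Otherwise, summing over the stages gives $R_k^*(t)\ge\Phi$. ∎

For the usual AFDX parameters, both the port and the frame term are much smaller.

**Theorem 4 (Explicit tuning with one BLS per class).** *Consider leaky-bucket classes with $d_1\le\dots\le d_n$ and $\sigma_k:=b_k-r_kd_k\ge0$ for all $k$. Assume that*
$$\sum_{i\le k}\big(b_i+r_i(d_k-d_i)\big)+(2k-1)\ell\le Cd_k\qquad(k=1,\dots,n). \tag{5}$$
*Put $C_k=C-\sum_{i<k}r_i$ and $B_k=\sum_{i<k}(\sigma_i+2\ell)$. Give class $k$ the single stage $k$, with one credit of parameters*
$$w_k=\frac{r_k}{C_k},\qquad M_k=\sigma_k+\ell+w_kB_k .$$
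*Then, for arbitrary inputs, class $k$ is offered the service curve $S_k$ and the strict service curve $(r_kt-w_kB_k-\ell)^+$.*

Without the term $(2k-1)\ell$, condition (5) is the necessary condition of Theorem 1.

*Proof.* Condition (5) can be written as
$$C_{k+1}d_k\ge B_k+\sigma_k+\ell. \tag{6}$$
In particular $C_{k+1}>0$, so $w_k\in[0,1)$.

We claim that $\tau_k(s,t)\ge C_ku-B_k$, where $u=t-s$. This holds for $k=1$. If it holds for $k$, then Theorem 2(1) gives
$$\tau_{k+1}\ge(1-w_k)\tau_k-M_k-\ell\ge(1-w_k)(C_ku-B_k)-M_k-\ell=C_{k+1}u-B_{k+1}.$$

Now fix $t$. Theorem 2(2) provides a time $s$ with $R_k^*(s)=R_k(s)$ and
$$R_k^*(t)-R_k(s)\ge\min\big(C_ku-B_k-\ell,\ \sigma_k+r_ku\big).$$
For $u\ge d_k$, inequality (6) shows that this minimum equals $\sigma_k+r_ku=S_k(u)$. For $u<d_k$, the left side is non-negative and $S_k(u)=0$. So $S_k$ is a service curve. The strict service curve follows from Theorem 2(3) and the claim. ∎

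**Corollary 1 (SCT, RC and BE).** *Under the assumptions of Theorem 4 with $n=2$, a single credit suffices. It is attached to class 1 and has*
$$I_{idle}=r_1,\qquad L_M=b_1-r_1d_1+\ell\,(1+r_1/C).$$

*Proof.* For the last class, the previous proof uses only a lower bound on $\varphi_n$ to obtain $S_n$. Its credit can therefore be removed. ∎

No credit is ever frozen in this case. Theorem 5 will show that the situation changes with a third real-time class.

### 5.4 Computing end-to-end delay bounds

Consider a network with fixed routes and constant propagation and switching latencies. Its topology is arbitrary and may contain cyclic dependencies. Each flow $f$ has a source arrival curve $\alpha_f$ of the form given in Section 4.2.

Give class $k$ a delay budget $d_k^p$ at each port $p$. Let $J_f^p$ be the sum of the budgets of $f$ at the ports before $p$, and set
$$\alpha_k^p(t)=\sum_{f\in k,\ f\text{ crosses }p}\alpha_f(t+J_f^p).$$

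**Corollary 2 (Multi-hop networks).** *Suppose that the sources conform, and that each port satisfies the assumptions of Theorem 3 or Theorem 4 for $(\alpha_k^p,d_k^p)_k$ and is configured accordingly. Then every frame meets its budget at every port. Its end-to-end delay is at most the sum of its budgets and of the constant latencies.*

*Proof.* Otherwise, let $t$ be the first time at which a budget expires for an unfinished frame, say at port $p$. Every frame that reached $p$ before $t$ met all its upstream budgets. So the arrivals at $p$ before $t$ respect the curves $\alpha_k^p$.

Delete all later arrivals. This does not change the transmissions before $t$, and the input of $p$ now conforms. Hence the frame is finished by $t$, a contradiction. ∎

The same per-port test, without the frame terms, certifies a budget assignment for fluid EDF ports.

### 5.5 Discussion: can independent shapers do as well?

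Call a port *local* if it has the following properties:

- it is work-conserving and non-preemptive, with one FIFO queue per class;
- it serves the non-empty queue of best current priority, breaking ties in a fixed order;
- the priority of a class at time $t$ depends only on $t$ and on when that class has transmitted before $t$.

The multi-BLS port of [1] is local for every choice of slopes, thresholds and priority levels. So are its variants with any number of independent credits and levels per class.

**Theorem 5 (Local ports are not optimal).** *Consider the three leaky-bucket classes*
$$(b_k,r_k,d_k)=(1,0,1),\quad(1,\tfrac12,2),\quad(\tfrac12,0,3),$$
*with frames of size $\ell=1/(10\nu)$ for a positive integer $\nu$. Here $C^*=1$, and the port of Theorem 4 meets all deadlines at speed $1+5\ell/3$. A local port that meets all deadlines for all conforming inputs has $C\ge11/10$.*

*Proof.* The first two claims follow by substitution. Suppose that a local port with $C<11/10$ meets all deadlines. We compare two scenarios.

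**Scenario P.** Class 1 releases 1 at time 1. Class 2 releases 1 at time 0 and $9/10$ at time 2. Class 3 releases $1/2$ at time 0. These inputs conform.

Let $y(s)$ be the output of class 2 by time $s$. For $s\le1$, the link must send all of class 1 and the rest of the first class-2 burst during $[s,2]$. Hence $2-y(s)\le C(2-s)$, which gives $y(s)\ge\frac{11}{10}s-\frac15$. Since $y$ is non-negative and non-decreasing, it follows that
$$y(s)\ge\frac s2-\frac1{10}\qquad(0\le s\le2). \tag{7}$$

**Scenario Q.** Each frame of class 2 or 3 that starts before time 2 in P now arrives at that starting time. The other frames of these two classes arrive at time 2. Class 1 releases 1 at time 3.

Classes 1 and 3 clearly conform. For class 2, an interval that does not contain time 2 receives at most 1. An interval $[s,t]$ that contains time 2 receives at most $\frac{19}{10}-y(s)$, which is at most $1+\frac{2-s}2$ by (7). So Q conforms.

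**Comparison.** In Q, each frame that arrives before time 2 finds the link free and is alone, so it starts at once. Classes 2 and 3 therefore transmit exactly as in P up to time 2. The link is idle in Q whenever P sends class 1, for a total time $1/C$.

At time 2, the two scenarios have the same waiting frames, the same frame in progress if there is one, and the same histories for classes 2 and 3. By locality, they coincide on $[2,3)$. Class 3 finishes by time 3 in P, and hence also in Q.

In Q, classes 1 and 2 are due by time 4. Thus $[0,4]$ contains an idle time $1/C$ and the transmission of $1+\frac{19}{10}+\frac12$ bits. This gives $4C\ge\frac{22}5$, a contradiction. ∎

Replacing the two zero rates by small positive ones only adds conforming inputs, so the gap persists.

The proof also explains the freezing rule. In P, class 1 has already spent its burst at time 2. In Q, the burst is still to come. The port should act differently in the two cases, but independent credits have the same values in both. Nested credits do not.

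## 6 Performance Analysis

We illustrate the results on a single 1 Gbit/s port with $\ell=1500$ bytes. We use the four real-time profiles of the six-class case study of [1]. The classes $SCT_1$, $SCT_2$, $RC_1$ and $RC_2$ have BAGs of 2, 4, 4 and 8 ms, deadlines of 1, 4, 4 and 8 ms, and no jitter.

The classes $SCT_1$, $RC_1$ and $RC_2$ each load the link at 5%. Table 2 gives the largest admissible load of $SCT_2$ in the leaky-bucket model, when the port is allowed either the full deadlines or half of them. These single-port figures are not comparable with the multi-hop figures of [1].

**Table 2: Largest admissible load of $SCT_2$**

| Scheduler | Test | Full deadlines | Half deadlines |
|---|---|---|---|
| Any scheduler (upper bound) | $C^*\le C$ | 84.4% | 40.6% |
| **Nested BLS** | (5) | **83.3%** | **39.1%** |
| Rate reservation | $\sum_kb_k/d_k\le C$ | 80.0% | 30.0% |
| SP, best order | $\sum_{i\le k}b_i\le d_k\,(C-\sum_{i<k}r_i)$ | 67.5% | 36.3% |
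| SP, criticality order | same | 43.8% | 26.7% |

Only the nested BLS row pays for non-preemption. It is nevertheless within about 1.5 points of the upper bound, with no parameter search.

The advantage over rate reservation can grow with the number of classes. For $b_k=d_k=2^k$ and $r_k=0$, we have $C^*<2$, whereas $\sum_kb_k/d_k=n$.

## 7 Conclusion

For concave piecewise affine arrival curves, static priorities driven by nested credits attain the schedulable region of EDF up to frame-size terms, and they isolate the classes. For leaky buckets with $d_k\le b_k/r_k$, this takes one credit per class with explicit parameters. Independent shapers cannot achieve it in general once there are three real-time classes.

The results have three limits. First, optimality holds port by port and relative to concave arrival curves; a scheduler that exploits staircase curves may do better. Second, the factor in Theorem 3 is close to 1 only when each burst contains many more than $N^2$ frames, although Theorem 4 has no such restriction. Third, we do not know the largest possible gap for local ports, of which $11/10$ is only a lower bound.

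## Appendix A: Nested BLS node model proofs

### A.1 Credit lemma

**Lemma 2 (Credit balance).** *A credit $c$ of stage $j$, with parameters $(w,M)$, satisfies $0\le c\le M+\ell$. For $s\le t$,*
$$c(t)-c(s)\ge H_j(s,t)-w\,\tau_j(s,t),$$
*with equality if $c>0$ throughout $(s,t)$.*

*Proof.* The credit rises only during high frames of stage $j$. Such a frame starts with $c\le M+w\ell$ and adds at most $(1-w)\ell$. This proves the upper bound.

In the three rows of the credit table, the slopes of $(H_j,\tau_j)$ are $(C,C)$, $(0,0)$ and $(0,C)$. So $c$ has the same slope as $H_j-w\tau_j$, except when it is held at 0. There its slope is at least as large. ∎

### A.2 Proof of Theorem 2

**Part 1.** Lemma 2 gives $H_j\le M+\ell+w\tau_j$ for each credit of the stage. Moreover $H_j\le\tau_j$. Taking the minimum proves the bound.

**Yield times.** Call $v$ a *yield time* if one of the following holds:

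- $v=0$;
- $v$ lies in the closure of an idle period of the link;
- a frame starts at $v$ and is not a high frame of any of the stages $1,\dots,j$.

No frame is in mid-transmission at a yield time. Fix $t$, and let $v$ be the last yield time in $[0,t]$.

The link is busy during $(v,t)$. Every frame sent there, except possibly the first, is a high frame of one of the stages $1,\dots,j$. Therefore
$$H_j(s,t)\ge\big(\tau_j(s,t)-\ell\big)^+\qquad(v\le s\le t). \tag{8}$$

Suppose that $v$ is not a rest time, and let $k$ be the class of stage $j$. At time 0 and in the closure of an idle period we have $R_k^*=R_k$. So $v$ is a yield time of the third kind.

If stage $j$ were not pending at $v$, its queue would be empty or its account non-positive, and $v$ would be a rest time. Thus the stage is pending and was passed over, so it is low. Some credit $c$, with parameters $(w,M)$, then satisfies
$$c(v)>M+w\ell. \tag{9}$$

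Let $z<v$ be the last time before $v$ at which $c=0$. Lemma 2 and (9) give $H_j(z,v)\ge M+w\ell+w\tau_j(z,v)$. Inequality (8) gives $H_j(v,t)\ge w(\tau_j(v,t)-\ell)$. Adding them,
$$H_j(z,t)\ge M+w\,\tau_j(z,t). \tag{10}$$

The credit rises just after $z$, so a frame is in transmission then, and that frame ends by $v$. Hence strictly fewer frames are completed by $z$ than by $t$. We prove parts 2 and 3 by induction on the number of frames completed by $t$.

**Part 2.** If $v$ is a rest time, take $s=v$ and use (8) together with $\varphi_j(y)\le y$.

Otherwise, the induction hypothesis at $z$ gives a rest time $s\le z$ with $H_j(s,z)\ge\varphi_j(\tau_j(s,z))-\ell$. By (10), $H_j(z,t)\ge\varphi_j(\tau_j(z,t))$. Add these two inequalities and use the subadditivity of $\varphi_j$.

**Part 3.** If $v\le s$, inequality (8) suffices. If $v>s$, the class is backlogged at $v$, so $v$ is not a rest time and $z$ is defined.

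If $z>s$, add (10) to the induction hypothesis on $(s,z]$. If $z\le s$, Lemma 2 and (9) give
$$H_j(s,v)=c(v)-c(s)+w\tau_j(s,v)\ge w\tau_j(s,v)-(1-w)\ell .$$
Adding $H_j(v,t)\ge w(\tau_j(v,t)-\ell)$ completes the proof. ∎

## Appendix B: Computing the stages (proof of Lemma 1)

Let $P$ be the set of left endpoints of the affine pieces of the curves $S_k$ on $[d_k,\infty)$. It contains every $d_k$, and $|P|\le N$. Put $\bar P=P\cup\{\infty\}$. For a piecewise affine function $h$, the symbol $h(\infty)$ denotes its final slope. For $p\in P$, let $p^+$ be the next point of $\bar P$.

### B.1 Invariants

The construction maintains a remaining capacity $\beta$ and remaining amounts $x_k\ge0$. Initially $\beta(t)=Ct$ and every $x_k=x$. With $W=\sum_kx_kS_k$, the invariants are:

- **(I1)** $\beta$ is convex, non-decreasing and piecewise affine, with $\beta(0)=0$. Every breakpoint at which $\beta>0$ belongs to $P$.
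- **(I2)** $W(p)\le\beta(p)$ for all $p\in\bar P$.

Both hold initially. We call $p\in P$ *tight* if $W(p)=\beta(p)$. In particular, every $p\in P$ with $\beta(p)=0$ is tight.

Consider a class with $x_k>0$. Then $\beta(d_k)\ge x_kb_k>0$. By (I1), $\beta$ is strictly increasing and unbounded on $[d_k,\infty)$. On this half-line, $\beta$ and $S_k$ are continuous, and affine between consecutive points of $\bar P$. So (I2) implies
$$x_kS_k(t)\le\beta(t)\qquad\text{for all }t\ge0. \tag{11}$$

Moreover, the function $\psi_k=S_k\circ\beta^{-1}$ is concave and non-decreasing on $[\beta(d_k),\infty)$, as a composition of two such functions. It is affine between the images of consecutive points of $\bar P$.

### B.2 Choosing a class

Suppose that some $x_k$ is positive. Let $u$ be the first tight point with $\beta(u)>0$, or $u=\infty$ if there is none.

We choose a class $k$ with $x_k>0$ and a function $f$. This function is a minimum of at most $N$ lines $M+wy$, with $M\ge0$ and $0\le x_kw\le1$, and $G=f\circ\beta$ satisfies
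$$G\ge S_k\ \text{ on }[0,\infty),\qquad G(p)=S_k(p)\ \text{ for all }p\in\bar P\text{ with }p\ge u. \tag{12}$$

**Case $u=\infty$.** Take any class with $x_k>0$. Let $M+wy$ be the last piece of $\psi_k$, and set $f(y)=M^++wy$. By concavity $f\ge\psi_k$. Also $w=S_k(\infty)/\beta(\infty)$, which gives (12). Finally, $x_kw\le1$ by (I2).

**Case $u<\infty$.** Tightness at $u$ and (I2) at $u^+$ give
$$\sum_{k:\,d_k\le u}x_k\frac{S_k(u^+)}{\beta(u^+)}\ \le\ 1\ =\sum_{k:\,d_k\le u}x_k\frac{S_k(u)}{\beta(u)}.$$
So some class with $x_k>0$ and $d_k\le u$ satisfies
$$\frac{S_k(u^+)}{\beta(u^+)}\le\frac{S_k(u)}{\beta(u)} .$$

Let $M+wy$ be the piece of $\psi_k$ immediately to the right of $\beta(u)$. The last inequality reads $M/\beta(u^+)\le M/\beta(u)$ if $u^+$ is finite, and $0\le M/\beta(u)$ otherwise. In both cases $M\ge0$. Consequently $x_kw\le x_kS_k(u)/\beta(u)\le1$.

By concavity, the later pieces of $\psi_k$ have smaller slopes and larger intercepts. Let $f$ be the minimum of the lines that extend this piece and all the later ones. Then $f\ge0$ on $[0,\infty)$, $f\ge\psi_k$ on the domain of $\psi_k$, and $f=\psi_k$ on $[\beta(u),\infty)$. This proves (12).

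In both cases, every breakpoint of $f$ has the form $\beta(p)$ with $p\in P$.

### B.3 Adding a stage

For $\lambda\in[0,x_k]$, put
$$\beta^\lambda=(\beta-\lambda G)^+,\qquad W^\lambda=W-\lambda S_k\ge0 .$$
The points of $\bar P$ are of three kinds.

- If $p\ge u$, then (12) and (I2) give $\beta^\lambda(p)-W^\lambda(p)=\beta(p)-W(p)$.
- If $\beta(p)=0$, then $\beta^\lambda(p)=W^\lambda(p)=0$.
- Every other point satisfies $p<u$ and $\beta(p)>0$. It is not tight, by the choice of $u$.

Increase $\lambda$ from 0 until it reaches $x_k$ or until a point of the third kind becomes tight. By continuity, the final value of $\lambda$ is positive.

Create a stage of class $k$ with amount $\lambda$. Give it one credit $(\lambda w,\lambda M)$ for each line $M+wy$ of $f$. These parameters are admissible because $\lambda w\le1$. The shaping function is $\varphi(y)=\min(y,\lambda f(y))$. By (11) and (12),
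$$\varphi\circ\beta=\min(\beta,\lambda G)\ge\lambda S_k,\qquad \beta-\varphi\circ\beta=\beta^\lambda .$$

Now replace $\beta$ by $\beta^\lambda$ and $x_k$ by $x_k-\lambda$. Invariant (I2) holds by the choice of $\lambda$.

For (I1), note that $\beta^\lambda$ is the maximum of 0 and of the functions $(1-\lambda w)\beta-\lambda M$. It is therefore convex and non-decreasing, and it vanishes at 0. Where it is positive, $\beta$ is positive too, and its breakpoints come from those of $\beta$ or of $f$. They therefore belong to $P$.

### B.4 Termination

Tight points remain tight. Each step either exhausts a class or creates a new tight point. Hence all the $x_k$ vanish after at most $n+|P|\le2N$ steps.

Tabulating the $S_k$ on $\bar P$ takes $O(N^2)$ operations, and each step then takes $O(N)$.

Finally, suppose that all arrival curves are leaky buckets. If $\beta$ has the form $\rho\,(t-T)^+$, then $\psi_k$ is affine and $f$ is a single line. The curve $\beta^\lambda$ then has the same form, possibly with rate 0. By induction, every stage has exactly one credit. ∎
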